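\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Shrinking domains in random $k$-iSAT]{A domain-shrinking algorithm for random signed $k$-SAT with intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In interval $k$-SAT ($k$-iSAT), each variable ranges over $[0,1]$ and each literal requires a variable to lie in an interval. Ballerstein and Theis gave an algorithm which, with high probability, solves uniformly random 3-iSAT formulas with $n$ variables and $m\le 2.3\,n$ clauses.

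We raise the ratio from $2.3$ to $16/3$. More generally, for every fixed $k\ge3$, our algorithm solves uniformly random $k$-iSAT formulas with high probability if $m/n\le 2^{k+1}/3$. For sufficiently large $k$ it succeeds up to $m/n=1.27\cdot2^k$, which is within a factor $O(\log k)$ of a ratio at which the formulas are unsatisfiable with high probability. The algorithm shrinks the domains of all variables gradually, and takes $O(n\log n)$ operations in expectation.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{signed literal} is a condition $x_v\in S$, where $x_v$ is a variable and $S$ is a set of values. In \emph{interval SAT}, or \emph{iSAT}, the variables $x_1,\dots,x_n$ range over $[0,1]$ and the sets are closed intervals. Thus a \emph{$k$-iSAT formula} with $m$ \emph{clauses} has the form
\[
 \bigwedge_{i=1}^m\ \bigvee_{j=1}^k\ x_{v(i,j)}\in I_{ij},\qquad I_{ij}\subseteq[0,1].
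\]
The task is to find a \emph{satisfying interpretation}: values for the variables under which every clause has a true literal.

Signed formulas come from many-valued logic; see the survey~\cite{BHM}. Their worst-case complexity was classified by Chepoi, Creignou, Hermann and Salzer~\cite{CCHS}. In particular, 2-iSAT is polynomially solvable and 3-iSAT is NP-complete. Laus and Theis~\cite{LT} studied random \emph{regular} formulas, whose literals are one-sided inequalities. For the value set $[0,1]$ they found the threshold for $k=2$ and bounded it from above for all $k$.

The work closest to ours is that of Ballerstein and Theis~\cite{BT}. They combined the Unit Clause algorithm~\cite{CF} with a repair routine, and showed that the result solves uniformly random 3-iSAT formulas with high probability when $m/n\le2.3$. They also reported numerically computed ratios for $4\le k\le8$. We know of no later improvement of these bounds.

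In this paper we give an algorithm which succeeds with high probability on uniformly random 3-iSAT formulas when $m/n\le16/3$, and on $k$-iSAT formulas, for any fixed $k\ge3$, when $m/n\le2^{k+1}/3$. For large $k$ the range extends to $1.27\cdot 2^k$ (Theorem~\ref{thm:main}). For comparison, the first moment method shows that classical random $k$-SAT is unsatisfiable above the ratio $2^k\ln2$, and above $5.2$ for $k=3$. Coja-Oghlan's algorithm~\cite{CO} for classical $k$-SAT reaches about $2^k\ln k/k$. We also show that, for $\delta>0$ and large $k$, random $k$-iSAT is unsatisfiable with high probability above $(\frac12+\delta)2^k\ln k$ (Proposition~\ref{prop:upper}).

The gain comes from postponing the choice of values. Each variable keeps an interval of permitted values, its \emph{domain}. A unit clause only cuts a domain down, and the free moves of the algorithm slowly lower a common cap on the lengths of the domains. The analysis is possible because the domain lengths, suitably transformed, have an explicit limit law: an exponential distribution truncated at the cap.

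Several ingredients are borrowed. Alternating domain reduction with propagation is standard in constraint programming~\cite{Apt}, and there are Davis--Putnam procedures for many-valued formulas~\cite{H}. Viewing the unit clauses as a queue is standard for random SAT~\cite{A}, and our martingale estimates follow the differential equation method~\cite{W}. Limited backtracking was used to obtain success with high probability by Frieze and Suen~\cite{FS}. Our repair along a path is adapted from~\cite{BT}.

Section~\ref{sec:algo} contains the algorithm and the main theorem, and Section~\ref{sec:int} the facts on random intervals. The inner and outer loops are analyzed in Sections~\ref{sec:inner} and~\ref{sec:outer}. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:concl} lists open questions. The deterministic estimates behind the constants are in the appendix. Their numerical part consists of finitely many evaluations of elementary functions.

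Unless stated otherwise, $k$ and $c$ are fixed, $n\to\infty$, and implicit constants may depend on $k$ and $c$. We write whp for ``with probability $1-o(1)$'' and iid for ``independent and identically distributed''.

\section{An algorithm for random $k$-iSAT}\label{sec:algo}

\subsection{The random model}

A \emph{random interval} is the closed interval between two independent uniform points of $[0,1]$; see~\cite{S}. In a \emph{uniformly random formula}, as in~\cite{BT}, each clause receives $k$ distinct uniformly chosen variables and each literal a random interval, all independently.

In the proofs we let the $km$ literals be iid. Their common law $\nu$ is that of a uniform variable paired with an independent random interval. For $m=O(n)$, the probability that no clause repeats a variable is bounded away from zero, and conditioning on this event gives the uniform model. Hence whp statements, and bounds on the order of the expected running time, carry over.

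\subsection{Description of the algorithm}

The domain $D_v$ of the variable $x_v$ is a closed interval, possibly a point, of length $|D_v|$. A few variables will be \emph{retired}: they receive their final value early and their domain becomes $\emptyset$, with $|\emptyset|=0$. A literal $x_v\in I$ is \emph{live} if $I\cap D_v\neq\emptyset$, and \emph{dead} otherwise.

Each clause is \emph{open} until the algorithm \emph{closes} it. An open clause is a \emph{unit clause} if it has exactly one live literal, and is \emph{empty} if it has none. We never test whether an open clause happens to be satisfied already.

A \emph{step} replaces one domain by a subset of it, possibly the same set. There are \emph{trimming}, \emph{forced} and \emph{retiring} steps. One call of the inner loop, including any repair, is a \emph{round}. Two kinds of events count as \emph{accidents}:
\begin{itemize}
\item a forced step acts on a variable on which an earlier step of the same round has acted;
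\item a clause becomes empty (each such clause counts separately).
\end{itemize}
The algorithm \emph{gives up} as soon as a round has had two accidents.

\begin{algo}[Outer loop]\label{alg:outer}
The input is a constant $c$ and a formula with $m\le cn$ clauses.
\begin{enumerate}[({o}-1)]
\item Add random clauses until there are $\lfloor cn\rfloor$. Let $K:=\lceil\ln n\rceil$, and $D_v:=[0,1]$ for all $v$.
\item For $L=1-\frac1K,\,1-\frac2K,\dots,0$, and within this for $v=1,\dots,n$, call the inner loop with the variable $x_v$ and the \emph{cap} $L$.
\item Give every variable that is not retired the unique value in its domain.
\end{enumerate}
\end{algo}

\begin{algo}[Inner loop]\label{alg:inner}
The input is a variable $x_v$ and a cap $L$.
\begin{enumerate}[({i}-1)]
\item \emph{Trimming step.} If $|D_v|>L$, replace $D_v$ by the interval of length $L$ with the same midpoint.
\item \emph{Forced steps.} While there is a unit clause, take the oldest one, breaking ties by index. Let $x_{v'}\in I$ be its live literal. Close the clause and put $D_{v'}:=D_{v'}\cap I$.
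\end{enumerate}
If a step creates an empty clause, and this is the only accident of the round so far, call the repair and then resume (i-2).
\end{algo}

To describe the repair, write $D_v^\circ$ for the domains at the start of the round. Number the steps of the round $0,1,\dots,j$, and suppose that step $j$ has made the clause $C$ empty. Let $v_i$ be the variable of step $i$, and for $i\ge1$ let $C_i$ be the clause closed in step $i$. The clause $C_i$ became a unit clause in some step $\pi(i)<i$ of this round.

\begin{algo}[Repair]\label{alg:repair}
Let $j=i_0>i_1>\dots>i_r=0$ be given by $i_{s+1}=\pi(i_s)$.
\begin{enumerate}[({r}-1)]
\item Pair $C$ with $i_0$, and $C_{i_s}$ with $i_{s+1}$ for $0\le s<r$. Close $C$.
\item \emph{Retiring steps.} For $i=i_0,\dots,i_r$, the clause paired with $i$ has a literal $x_{v_i}\in J$ which died in step $i$. Give $x_{v_i}$ a final value in $J\cap D^\circ_{v_i}$, and put $D_{v_i}:=\emptyset$.
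\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:correct}
If Algorithm~\ref{alg:outer} does not give up, it returns a satisfying interpretation.
\end{lemma}

Let $y_*=1.7932\ldots$ be the positive root of $e^y=1+y+y^2$, and put
\[
 \gamma_*:=\tfrac12\,y_*^2\,e^{1+1/y_*-y_*}=1.2703\ldots
\]

\begin{theorem}\label{thm:main}
Fix $k$ and $c$ such that either
\begin{enumerate}[(a)]
\item $k\ge3$ and $c=2^{k+1}/3$ (so $c=16/3$ for $k=3$), or
\item $c=\gamma2^k$, where $0<\gamma<\gamma_*$ and $k$ is sufficiently large in terms of $\gamma$.
\end{enumerate}
Given a uniformly random $k$-iSAT formula with $n$ variables and $m\le cn$ clauses, Algorithm~\ref{alg:outer} whp returns a satisfying interpretation. Its expected number of arithmetic operations and comparisons is $O(n\log n)$.
\end{theorem}

In view of (o-1), we assume from now on that $m=\lfloor cn\rfloor$.

\subsection{Comparison to the Unit Clause algorithm}

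The following heuristic explains the design; the proofs do not use it. Let $p$ be the probability that a random literal is dead. Let $q$ be the probability that two random literals on a common random variable are both live but have disjoint intervals. For $k=3$, a forced step creates about $6cpq$ new unit clauses, and this number must stay below $1$.

If a fraction $x$ of the variables is set to $\frac12$ and the others are untouched, then $pq=x(1-x)/6$, which reaches $1/24$. If instead all domains have midpoint $\frac12$ and length $L$, then $pq=\frac12(1-L)^2L^2(1-\frac23L)$, which stays below $0.022$. So it pays to shrink all domains together. Forced steps make the domains unequal and move them off center, and the analysis has to control both effects.

\subsection{Proof of the correctness lemma}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Call a literal $x_v\in I$ a \emph{witness} if $\emptyset\ne D_v\subseteq I$, or if $x_v$ is retired with a value in $I$. We claim that, except during a repair, every closed clause has a witness. A forced step supplies one for the clause it closes. Trimming and forced steps make no domain empty, so they destroy no witness.

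When a repair starts, $v_0,\dots,v_j$ are distinct, since there has been no other accident. Each set $J\cap D_{v_i}^\circ$ in (r-2) is nonempty, because the literal was live when the round began. The final values lie in the domains $D^\circ_{v_i}$, so witnesses from earlier rounds survive. The clauses $C,C_{i_0},\dots,C_{i_{r-1}}$ obtain new witnesses. Every other $C_i$ keeps its witness, as $x_{v_i}$ is not retired. This proves the claim.

At the end all nonempty domains are points, so every live literal is true. Every open clause has a live literal, and every closed clause has a witness.
\end{proof}

\subsection{Random formulas}

Let $p(D)$ be the probability that a random interval misses $D$; thus $p(\emptyset)=1$. \emph{Time $t$} is the moment after $t$ steps in total. A random literal is dead at that time with probability
\[
 p_t:=\frac1n\sum_v p(D_v),\qquad\text{and}\qquad 0\le p_{t+1}-p_t\le\frac1n .
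\]
The \emph{history} records the domains so far, the literals used in forced steps, and the positions in open clauses which died in each step. It determines the kind of the next step. It also determines the clause of a forced step, and the new domain in a step of another kind. The values of retired variables are not recorded, as they do not affect later steps.

\begin{lemma}\label{lem:exposure}
Given the history at time $t$, the live literals of the open clauses are iid, with law $\nu$ conditioned on being live. Given also the literal used in the next step (if it is forced), each live position of a clause that stays open dies in this step independently, with probability
\[
 \delta_t:=\frac{p_{t+1}-p_t}{1-p_t}.
\]
\end{lemma}

\begin{proof}
Use induction on $t$. A forced step reveals the literal at a position determined by the history, and this does not affect the other positions. Once the new domain is known, we reveal of each remaining live literal only whether it lies in the newly dead set. That set has $\nu$-measure $p_{t+1}-p_t$. The survivors are independent, and are conditioned only on lying in the new live set.
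\end{proof}

Let $Y_t$ be the number of open clauses with exactly two live literals.

\begin{lemma}\label{lem:counts}
Whp, uniformly in $t$, we have $Y_t/n=c\binom k2p_t^{k-2}(1-p_t)^2+o(1)$, and the number of clauses that are closed, unit or empty is $nF(p_t)+o(n)$, where
\[
 F(p):=c\bigl(kp^{k-1}(1-p)+p^k\bigr).
\]
\end{lemma}

\begin{proof}
Attach iid uniform marks from $[0,1]$ to the $km$ positions. Consider the process in which a position of an open clause is live as long as its mark exceeds $p_t$, and each forced literal is drawn afresh from $\nu$ conditioned on being live. Given the history, the marks of live positions in open clauses are iid uniform on $(p_t,1]$. So this process has the transition probabilities of Lemma~\ref{lem:exposure}, and its history has the same law as ours.

In this process, $Y_t$ counts the clauses with exactly two marks above $p_t$, and the second quantity counts those with at most one. Now apply the Glivenko--Cantelli theorem to the second and third largest marks of the clauses.
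\end{proof}

\section{Computations for random intervals}\label{sec:int}

For $D=[a,b]$, define the \emph{weight} and the \emph{offset}
\[
 w(D):=2|D|-|D|^2,\qquad z(D):=a+b-1 .
\]
An interval of weight $x$ has length $\ell(x):=1-\sqrt{1-x}$, and
\begin{equation}\label{eq:ell}
 2\ell(x)=x+\ell(x)^2 .
\end{equation}
For $j=0,1,2$, $\lambda\ge0$ and $0\le W\le1$, put
\[
 \phi_j(W):=\int_0^W\ell(x)^j\,dx,\qquad
 M_j(\lambda,W):=\int_0^W\ell(x)^je^{-\lambda x}\,dx .
\]
With $L=\ell(W)$, we have $\phi_1(W)=L^2-\frac23L^3$ and $\phi_2(W)=\frac23L^3-\frac12L^4$. Each $M_j$ is Lipschitz, nonincreasing in $\lambda$, and strictly increasing in $W$.

Forced steps are described by the operator
\[
 \mathcal Af(D):=\Exp\bigl[(f(D\cap I)-f(D))\,\mathbf 1_{\{D\cap I\ne\emptyset\}}\bigr],
\]
where $I$ is a random interval. Let $q:=\mathcal Ap$. The functions $w$, $z$ and $q$ are taken to be zero at $\emptyset$.

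Part (c) of the next lemma is the key fact: its right-hand side does not depend on $D$.

\begin{lemma}\label{lem:int}
Let $D=[a,b]$ have weight $w$ and offset $z$. Then
\begin{enumerate}[(a)]
\item $2p(D)=1-w+z^2$;
\item $q(D)=\phi_1(w)-z^2|D|^2\le\phi_1(w)$;
\item $\Prb[\,D\cap I\ne\emptyset\text{ and }w(D\cap I)\le x\,]=x$ for $0\le x<w$;
\item $\mathcal A(z^2)(D)\le\phi_2(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $p(D)=a^2+(1-b)^2$. The numbers $a$ and $1-b$ have sum $1-|D|$ and difference $z$.

(b) Pairwise intersecting intervals have a common point. Hence $q(D)$ is the probability that two independent random intervals both meet $D$ and are disjoint. The right and left endpoints of a random interval have densities $2x$ and $2(1-y)$, so
\[
 q(D)=8\iint_{a\le x<y\le b}x(1-y)\,dx\,dy=(1-z^2)|D|^2-\tfrac23|D|^3 .
\]

(c) Let $s=\ell(x)<|D|$ and $I=[l,r]$. Then $|D\cap I|>s$ if and only if $r-l>s$, $r>a+s$ and $l<b-s$. The event $r-l>s$ has probability $(1-s)^2=1-x$. Its intersections with $\{r\le a+s\}$ and $\{l\ge b-s\}$ have probabilities $a^2$ and $(1-b)^2$. They are disjoint, because both together give $r-l\le2s-|D|<s$. Thus $\Prb[|D\cap I|>s]=1-x-p(D)$. Subtract this from $\Prb[D\cap I\ne\emptyset]=1-p(D)$.

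(d) By (c), $\mathcal Aw(D)=-\int_0^wx\,dx$. By (a), (b) and~\eqref{eq:ell},
\[
 \mathcal A(z^2)(D)=2q(D)+\mathcal Aw(D)\le\int_0^w(2\ell(x)-x)\,dx=\phi_2(w).\qedhere
\]
\end{proof}

We will bound the $M_j$ by elementary functions. Put
\[
 \Gamma_j(y):=\int_0^yx^je^{-x}\,dx,\qquad
 \theta_j(W):=\frac{(j+1)\phi_j(W)}{W^{j+1}} .
\]
Since $\ell(x)/x=1/(2-\ell(x))$ is increasing, so are $\theta_1$ and $\theta_2$. We have $\theta_1(0+)=\frac12$, $\theta_1(1)=\frac23$ and $\theta_2(1)=\frac12$. Apply Chebyshev's integral inequality to the oppositely monotone functions $(\ell(x)/x)^j$ and $e^{-\lambda x}$, with the measure $x^j\,dx$ on $[0,W]$. It gives
\begin{equation}\label{eq:cheb}
 M_j(\lambda,W)\le\theta_j(W)\int_0^Wx^je^{-\lambda x}\,dx=\theta_j(W)\,\frac{\Gamma_j(\lambda W)}{\lambda^{j+1}},
\end{equation}
with equality for $j=0$. In particular,
\begin{equation}\label{eq:total}
 \int_0^\infty M_2(\lambda,W)\,d\lambda\le\frac{W^2}4 .
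\end{equation}

\section{The inner loop}\label{sec:inner}

Let $\bar q_t$ be the average of $q(D_v)$ over all $v$ at time $t$, and put
\[
 \beta_t:=\frac{2Y_t\,\bar q_t}{n(1-p_t)^2}.
\]
Fix $0<\eps<1$. Time $t$ is \emph{good} if $p_t\le\frac34$ and $\beta_t\le1-\eps/2$. Let $T$ be the first time which is not good, or at which the algorithm finishes or gives up. Note that $T\le Kn+m+n=O(n\log n)$. In this section we consider only the steps made up to time $T$, and constants may depend on $\eps$. All these steps have $\delta_t\le4/n$. Put $B:=\ln^7n$.

\begin{lemma}\label{lem:short}
Whp, up to time $T$, every round has at most $B$ steps and there are never more than $B$ unit clauses.
\end{lemma}

\begin{proof}
Consider the step that starts at a time $t<T$. Let $X$ be the number of open clauses that pass from at least two live literals to at most one. Given the new domain, Lemma~\ref{lem:exposure} shows that $X$ is a sum of independent indicators, with mean at most
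\[
 2Y_t\delta_t+m\tbinom k2\delta_t^2=O(1).
\]
Hence $\Exp e^X=O(1)$, conditionally on the history. In a forced step,
\[
 \Exp(p_{t+1}-p_t)=\frac{\bar q_t}{n(1-p_t)},\qquad\text{so}\qquad
 \Exp X\le\beta_t+O(1/n)\le1-\eps/3 .
\]
By Taylor expansion, there are constants $\alpha,\eta>0$ such that $\Exp e^{\alpha(X-1)}\le e^{-\eta}$ in every forced step, again conditionally on the history.

Suppose that a run of consecutive forced steps starts with $a$ unit clauses. If it lasts for at least $s$ steps, then the sum of $X-1$ over its first $s$ steps is at least $-a$. By Markov's inequality this has probability at most $e^{\alpha a-\eta s}$. A union bound shows that whp every step has $X\le\ln^2n$, and every run has length $O(a+\ln^2n)$.

A round starts without unit clauses. It consists of a trimming step and a run, possibly followed by a repair and a second run. The first run has $O(\ln^2n)$ steps, and hence so has the repair. The second run therefore starts with $O(\ln^4n)$ unit clauses and has $O(\ln^4n)$ steps. The whole round creates $O(\ln^6n)$ unit clauses.
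\end{proof}

\begin{lemma}\label{lem:accidents}
Whp, up to time $T$, no round has two accidents, there are at most $\sqrt n$ repairs, and at most $B\sqrt n$ variables are retired.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:short}, we may stop observing a round after $B$ steps, or once there are more than $B$ unit clauses. A forced step repeats a variable with conditional probability at most $B/(n(1-p_t))\le4B/n$. Given the new domain in any step, the clauses become empty independently, with probabilities summing to at most $B\delta_t+m\binom k2\delta_t^2=O(B/n)$.

Reveal these possible accidents one at a time. Within a round their conditional probabilities sum to at most a deterministic $h=O(B^2/n)$. So a first accident has probability at most $h$, and given the first, a second has probability at most $h$.

There are at most $Kn$ rounds. The probability that one of them has two accidents is at most $Knh^2=o(1)$. The expected number with an accident is at most $Knh=O(KB^2)$, and Markov's inequality bounds the number of repairs. Each repair retires at most $B$ variables.
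\end{proof}

\section{The outer loop}\label{sec:outer}

It remains to show that all times are good. We measure progress by $u_t:=2p_t$, and define
\[
 \lambda(u):=kc\,(u/2)^{k-1},\qquad \rho(u,W):=2\lambda'(u)\,M_1(\lambda(u),W).
\]
An \emph{$\eps$-profile} is a nonincreasing function $W\colon[0,U]\to[0,1]$, for some $U\ge0$, such that for all $u\in[0,U]$
\begin{equation}\label{eq:profile}
 M_0(\lambda(u),W(u))\le1-u+Z(u),\qquad
 Z(u):=\eps+\int_0^uM_2(\lambda(x),W(x))\,d\lambda(x).
\end{equation}
We call $c$ \emph{admissible} for $k$ if, for some $0<\eps<1$, every $\eps$-profile satisfies $\rho(U,W(U))\le1-\eps$. This property is deterministic. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:admissible}
In both cases of Theorem~\ref{thm:main}, $c$ is admissible for $k$.
\end{lemma}

We now show that the weight of the cap traces out a profile. Let $W_0:=1$. For $t\ge1$ let $W_t:=2L-L^2$, where $L$ is the cap during the step that ends at time $t$. Define the nonincreasing function
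\[
 W(u):=W_{\min\{t\,:\,u_t\ge u\}}\qquad(0\le u\le u_T).
\]

\begin{lemma}\label{lem:track}
Whp, uniformly for $t\le T$, the domains at time $t$ satisfy
\begin{align}
 \frac1n\sum_v\phi_j(w(D_v))&=M_j(\lambda(u_t),W_t)+o(1)\qquad(j=0,1,2),\label{eq:moments}\\
 \frac1n\sum_vz(D_v)^2&\le\int_0^{u_t}M_2(\lambda(u),W(u))\,d\lambda(u)+o(1).\label{eq:offset}
\end{align}
\end{lemma}

\begin{proof}
All estimates below hold whp, uniformly for $t\le T$.

\emph{The clock.} Let $\Lambda_0=0$. Let $\Lambda_{s+1}-\Lambda_s$ be $1/(n(1-p_s))$ if the step starting at time $s$ is forced, and $0$ otherwise. Up to time $T$, the increments are at most $4/n$ and $\Lambda_t\le4c$.

By Lemmas~\ref{lem:counts}, \ref{lem:short} and~\ref{lem:accidents}, the number of forced steps up to time $t$ is $nF(p_t)+o(n)$. The factors $1/(1-p_s)$ are monotone and bounded, so summation by parts gives
\begin{equation}\label{eq:clock}
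 \Lambda_t=\sum_{s<t}\frac{F(p_{s+1})-F(p_s)}{1-p_s}+o(1)
 =\int_0^{p_t}\frac{F'(p)}{1-p}\,dp+o(1)=\lambda(u_t)+o(1).
\end{equation}
Here we used $p_{s+1}-p_s\le1/n$ and $F'(p)=ck(k-1)p^{k-2}(1-p)$.

\emph{The weights.} Let $N_t(x)$ be the fraction of variables with $w(D_v)>x$ at time $t$. If $x<W_t$, no trimming step up to time $t$ has changed this fraction. Retiring steps change it by $o(1)$ in total. By Lemmas~\ref{lem:exposure} and~\ref{lem:int}(c), a forced step starting at time $s$ changes it in conditional expectation by
\[
 -xN_s(x)\,(\Lambda_{s+1}-\Lambda_s).
\]
The deviations of the forced steps from these expectations form a martingale with $O(n\log n)$ increments, each $O(1/n)$. By Azuma's inequality and a union bound, it stays within $n^{-1/3}$ of zero for all $t$ and all $x\in\{0,\frac1n,\dots,1\}$. For such $x<W_t$ we obtain
\[
 N_t(x)=1-x\sum_{s<t}N_s(x)(\Lambda_{s+1}-\Lambda_s)+o(1).
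\]
The sequence $e^{-x\Lambda_t}$ satisfies the same relation. The discrete Gronwall inequality gives $N_t(x)=e^{-x\Lambda_t}+o(1)$, uniformly in $x$.

By monotonicity in $x$, this extends to all $0\le x<W_t-1/n$. All domains obey the previous cap, so $N_t(x)=0$ for $x\ge W_t+2/K$. The left side of~\eqref{eq:moments} equals $\int_0^1\ell(x)^jN_t(x)\,dx$. As $K\to\infty$, \eqref{eq:moments} follows from~\eqref{eq:clock}.

\emph{The offsets.} Trimming and retiring steps do not increase the left side of~\eqref{eq:offset}. By Lemma~\ref{lem:int}(d), a forced step starting at time $s$ increases it in conditional expectation by at most $(\Lambda_{s+1}-\Lambda_s)\frac1n\sum_v\phi_2(w(D_v))$. By Azuma's inequality, \eqref{eq:moments} and~\eqref{eq:clock}, its value at time $t$ is at most
\[
 \sum_{s<t}M_2(\lambda(u_s),W_s)\,(\Lambda_{s+1}-\Lambda_s)+o(1).
\]
The coefficients are bounded and nonincreasing in $s$. So summation by parts and~\eqref{eq:clock} let us replace $\Lambda_s$ by $\lambda(u_s)$, at a cost of $o(1)$. For $u_s<u\le u_{s+1}$ we have $u-u_s\le2/n$ and $|W(u)-W_s|\le2/K$. This gives~\eqref{eq:offset}.
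\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the $\eps$ provided by Lemma~\ref{lem:admissible}, and define $T$ with it. Assume the conclusions of Lemmas~\ref{lem:counts}, \ref{lem:short}, \ref{lem:accidents} and~\ref{lem:track}. Only $o(n)$ variables are retired, so averaging Lemma~\ref{lem:int}(a) over the variables gives, for $t\le T$,
\begin{equation}\label{eq:balance}
 M_0(\lambda(u_t),W_t)\le1-u_t+\int_0^{u_t}M_2(\lambda(u),W(u))\,d\lambda(u)+o(1).
\end{equation}
With~\eqref{eq:total}, this shows that $p_T\le\frac58+o(1)$.

For $u\le u_T$, apply~\eqref{eq:balance} at the first $t$ with $u_t\ge u$. Since $u_t-u\le2/n$, the function $W$ is an $\eps$-profile on $[0,u_T]$ for large $n$. Also $W_T\le W(u_T)$. Lemmas~\ref{lem:counts} and~\ref{lem:int}(b), together with~\eqref{eq:moments}, now give
\[
 \beta_T=2\lambda'(u_T)\,\bar q_T+o(1)\le\rho(u_T,W(u_T))+o(1)\le1-\eps+o(1).
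\]
Hence time $T$ is good, and so the algorithm finishes or gives up at time $T$. Lemma~\ref{lem:accidents} excludes giving up. By Lemma~\ref{lem:correct}, the output satisfies the formula.

For the running time, keep a list of occurrences for each variable and a count of live literals for each clause. A variable with $d$ occurrences takes part in at most $K+d+1$ steps, each of cost $O(d+1)$. As $\Exp d^2=O(1)$, the expected total cost is $O(n\log n)$.
\end{proof}

\section{Unsatisfiable formulas}\label{sec:upper}

A first moment argument limits any further improvement for large $k$ to a factor $O(\log k)$. A related bound for regular formulas is \cite[Theorem~1]{LT}.

\begin{proposition}\label{prop:upper}
Let $\delta>0$, and let $k$ be fixed and sufficiently large in terms of $\delta$. If $m/n\ge(\frac12+\delta)2^k\ln k$, then a uniformly random $k$-iSAT formula is whp unsatisfiable.
\end{proposition}

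\begin{proof}
By monotonicity we may assume $m=O(n)$ and use iid literals. Cut $[0,1]$ into $N=\lceil k\ln k\rceil$ closed cells of equal length. If the formula is satisfiable, there is a choice of one cell $D_v$ per variable for which every clause has a live literal.

A fixed choice has this property with probability $(1-p^k)^m\le e^{-mp^k}$, where $p=\frac1n\sum_vp(D_v)$. By Lemma~\ref{lem:int}(a) and Bernoulli's inequality,
\[
 p^k\ge2^{-k}(1-1/N)^{2k}\Bigl(1+\frac kn\sum_vz(D_v)^2\Bigr).
\]
Put $g=(\frac12+\delta)(1-1/N)^{2k}\ln k$. The offsets of the cells are spaced $2/N$ apart, so the expected number of such choices is at most the $n$th power of
\[
 e^{-g}\sum_{\text{cells }D}e^{-gkz(D)^2}\le e^{-g}\Bigl(1+\frac N2\sqrt{\frac{\pi}{gk}}\Bigr).
\]
As $k\to\infty$, the right side is $k^{-\delta+o(1)}$, which is eventually less than $1$.
\end{proof}

\section{Conclusions and outlook}\label{sec:concl}

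The table compares Theorem~\ref{thm:main}(a), rounded down, with the ratios given in~\cite{BT}.
\begin{center}
\begin{tabular}{lrrrrrr}
\toprule
$k$&3&4&5&6&7&8\\
\midrule
Ballerstein and Theis&2.3&3.75&6.25&10.5&18.5&32.5\\
Theorem~\ref{thm:main}(a)&5.33&10.66&21.33&42.66&85.33&170.66\\
\bottomrule
\end{tabular}
\end{center}

We do not claim that these constants are optimal, even for our algorithm. Moreover, its trimming steps ignore the formula. How much can be gained by inspecting the literals of a variable before deciding where to trim?

For large $k$, a factor of order $\log k$ separates Theorem~\ref{thm:main} from Proposition~\ref{prop:upper}. We leave open whether the proposition is asymptotically tight, and whether a polynomial algorithm can reach ratios $c_k$ with $c_k/2^k\to\infty$.

\begin{thebibliography}{99}
\bibitem{A} D.~Achlioptas, \emph{Lower bounds for random 3-SAT via differential equations}, Theoret. Comput. Sci. 265 (2001), 159--185.
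\bibitem{Apt} K.~R.~Apt, \emph{Principles of Constraint Programming}, Cambridge University Press, 2003.
\bibitem{BT} K.~Ballerstein and D.~O.~Theis, \emph{An algorithm for random signed 3-SAT with intervals}, arXiv:1105.2525.
\bibitem{BHM} B.~Beckert, R.~H\"ahnle and F.~Many\`a, \emph{The SAT problem of signed CNF formulas}, in: Labelled Deduction, Kluwer, 2000, 59--80.
\bibitem{CF} M.-T.~Chao and J.~Franco, \emph{Probabilistic analysis of two heuristics for the 3-satisfiability problem}, SIAM J. Comput. 15 (1986), 1106--1118.
\bibitem{CCHS} V.~Chepoi, N.~Creignou, M.~Hermann and G.~Salzer, \emph{The Helly property and satisfiability of Boolean formulas defined on set families}, European J. Combin. 31 (2010), 502--516.
\bibitem{CO} A.~Coja-Oghlan, \emph{A better algorithm for random $k$-SAT}, SIAM J. Comput. 39 (2010), 2823--2864.
\bibitem{FS} A.~Frieze and S.~Suen, \emph{Analysis of two simple heuristics on a random instance of $k$-SAT}, J. Algorithms 20 (1996), 312--355.
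\bibitem{H} R.~H\"ahnle, \emph{Exploiting data dependencies in many-valued logics}, J. Appl. Non-Classical Logics 6 (1996), 49--69.
\bibitem{LT} C.~Laus and D.~O.~Theis, \emph{On the satisfiability of random regular signed SAT formulas}, arXiv:1112.1360.
\bibitem{S} E.~R.~Scheinerman, \emph{Random interval graphs}, Combinatorica 8 (1988), 357--371.
\bibitem{W} N.~C.~Wormald, \emph{Differential equations for random processes and random graphs}, Ann. Appl. Probab. 5 (1995), 1217--1235.
\end{thebibliography}

\appendix
\section{Deferred proofs}

We prove Lemma~\ref{lem:admissible}. In each case we first show that a profile has to drop below a certain level, and then use that it cannot rise again. Recall that $\rho(u,W)$ is nondecreasing in $W$, and note that
\[
 \Gamma_0(y)=1-e^{-y},\qquad \Gamma_1(y)=1-(1+y)e^{-y},\qquad \Gamma_2(y)=2-(2+2y+y^2)e^{-y}.
\]

\subsection{Five maxima}\label{app:max}

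For $0<a<j+1$, the derivative of $\Gamma_j(y)/y^a$ has the sign of $1-a\int_0^1x^je^{y(1-x)}\,dx$. This expression is positive at $y=0$ and decreases to $-\infty$. So $\Gamma_j(y)/y^a$ increases up to a unique point $y_0$ and then decreases. We need the following cases.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$(j,a)$&$(1,1)$&$(1,\frac54)$&$(1,\frac43)$&$(1,\frac32)$&$(2,\frac52)$\\
\midrule
$y_0$, to three decimals&1.793&1.269&1.109&0.807&0.692\\
the maximum is less than&0.2985&0.269&0.2652&0.2673&$1/6$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proof of Lemma~\ref{lem:admissible} for $k=3$ and $c=16/3$}

Here $\lambda(u)=4u^2$ and $\rho=8\sqrt\lambda\,M_1$. Write $y=\lambda W$. By~\eqref{eq:ell}, $2M_1=\Gamma_1(y)/\lambda^2+M_2$. We bound $M_2$ by~\eqref{eq:cheb} and use $\Gamma_2(y)/y^{5/2}<1/6$. This gives
\begin{equation}\label{eq:rho3}
 \rho(u,W)\le4W^{3/2}\,\frac{\Gamma_1(y)}{y^{3/2}}+\frac{2\phi_2(W)}{\sqrt W}.
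\end{equation}
Let $H(\lambda):=\lambda-0.315\lambda^2+0.071\lambda^3$. For $W\ge0.84$, \eqref{eq:cheb} and $e^{-x}\le1-x+x^2/2$ give
\begin{equation}\label{eq:H}
 M_2(\lambda,W)\le3\phi_2(W)\int_0^1x^2e^{-0.84\lambda x}\,dx\le\phi_2(W)\,H'(\lambda).
\end{equation}

Put $\lambda_i:=\lambda(i/20)=i^2/100$ and $V_i:=2L_i-L_i^2\ge0.84$, with $L_i$ from this table.
\begin{center}
\begin{tabular}{cllll}
\toprule
$i$&$L_i$&$\zeta_i$&$\sigma_i$&$\rho_i$\\
\midrule
0&1&0&--&0.54\\
1&0.792&0.00167&0.00217&0.64\\
2&0.722&0.00565&0.00589&0.73\\
3&0.679&0.01118&0.01170&0.81\\
4&0.649&0.01781&0.01807&0.87\\
5&0.629&0.02522&0.02573&0.92\\
6&0.615&0.03321&0.03356&0.96\\
7&0.606&0.04159&0.04174&0.98\\
8&0.602&0.05024&0.05069&0.995\\
9&0.600&0.05914&0.05936&0.996\\
\bottomrule
\end{tabular}
\end{center}
Recall that $\phi_2(V_i)=\frac23L_i^3-\frac12L_i^4$. Substitution verifies the following.
\begin{enumerate}[(T1)]
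\item For $0\le i\le8$, we have $\zeta_i+\phi_2(V_i)\bigl(H(\lambda_{i+1})-H(\lambda_i)\bigr)\le\zeta_{i+1}$.
\item For $1\le i\le9$, we have $(1-e^{-\lambda_iV_i})/\lambda_i\ge1-i/20+\sigma_i$ and $\sigma_i>\zeta_i+10^{-4}$.
\item For $0\le i\le8$, the right side of~\eqref{eq:rho3} at $W=V_i$ and $y=\lambda_{i+1}V_i$ is at most $\rho_i$, and this $y$ is less than $0.7$.
\item We have $4\cdot0.84^{3/2}\cdot0.2673+2\cdot0.0792/\sqrt{0.84}\le\rho_9$.
\end{enumerate}

Let $\eps=10^{-4}$, and let $W$ be an $\eps$-profile on $[0,U]$. We claim that
\[
 W(i/20)\le V_i\quad\text{and}\quad Z(i/20)\le\zeta_i+\eps\qquad\text{for }0\le i\le\min(9,20U).
\]
This is clear for $i=0$. Suppose it holds for $i-1$. Then $W\le V_{i-1}$ from $(i-1)/20$ on, so~\eqref{eq:H} and (T1) give $Z(i/20)\le\zeta_i+\eps$. By~\eqref{eq:profile} and (T2), $M_0(\lambda_i,W(i/20))<M_0(\lambda_i,V_i)$. This proves the claim.

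Now take $i=\min(9,\lfloor20U\rfloor)$, so that $\rho(U,W(U))\le\rho(U,V_i)$. If $i\le8$, this is at most $\rho_i$ by (T3), because $\Gamma_1(y)/y^{3/2}$ is increasing for $y\le0.7$. If $i=9$, it is at most $\rho_9$ by (T4) and Section~\ref{app:max}. Hence $\rho(U,W(U))\le0.996<1-\eps$.\qed

\subsection{Proof of Lemma~\ref{lem:admissible} for $k\ge4$ and $c=2^{k+1}/3$}

Here $\lambda(u)=\frac43ku^{k-1}$. Put
\[
 \tau:=\frac1{k-1},\qquad \hat u:=1-\frac2k=\frac{1-\tau}{1+\tau},\qquad s:=\frac{\lambda(\hat u)}k .
\]
We use two sets of constants.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
&$\bar s$&$d$&$\omega$&$\kappa$&$P$&$\theta$\\
\midrule
$k=4$&$1/6$&2.21&2.76&0.231&5.3&0.582\\
$k\ge5$&0.1805&2.25&2.9&0.24&5.42&0.564\\
\bottomrule
\end{tabular}
\end{center}
For $k=4$ we have $s=\bar s$. In general $\hat u^{k-1}=\exp(-2(1+\tau^2/3+\cdots))<e^{-2}$, so $s\le\bar s$ also for $k\ge5$. With $\bar y:=\bar s\omega$, substitution gives
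\begin{equation}\label{eq:checks}
\begin{gathered}
 \bar sd<\Gamma_0(\bar y),\qquad \tfrac23\Gamma_1(\bar y)<0.4\,\Gamma_0(\bar y)^2,\qquad
 \tfrac12\Gamma_2(\bar y)<\kappa\,\Gamma_0(\bar y)^3,\\
 \kappa\bar sP<d-2.005,\qquad \theta_1(\omega/k)<\theta .
\end{gathered}
\end{equation}
Let $\eps=0.001/k$, let $W$ be an $\eps$-profile on $[0,U]$, and put $b:=\hat u+d/k=1+(d-2)/k$.

\smallskip
\emph{The range $u\le\hat u$.} Suppose that $0<u\le\min(U,\hat u)$ and $Z(u)\le b-1$. We evaluate the $M_j$ at $(\lambda(u),W(u))$ and write $y=\lambda(u)W(u)$. By~\eqref{eq:profile}, $M_0\le b-u$. The function $\lambda(u)(b-u)$ is increasing on $[0,\hat u]$, so
\[
 \Gamma_0(y)=\lambda(u)M_0\le sd<\Gamma_0(\bar y),
\]
and $y<\bar y$. The ratio $\Gamma_j(y)/\Gamma_0(y)^{j+1}$ is nondecreasing, as one sees from
$\Gamma_j(y)=\int_0^{\Gamma_0(y)}(-\ln(1-x))^j\,dx$ by expanding the integrand. Thus~\eqref{eq:cheb} and~\eqref{eq:checks} give
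\begin{equation}\label{eq:early}
 M_1\le0.4\,(b-u)^2,\qquad M_2\le\kappa\,(b-u)^3 .
\end{equation}

Expanding $b-x=d/k+(\hat u-x)$, we find
\[
 \int_0^{\hat u}(b-x)^3\,d\lambda(x)
 =\frac sk\Bigl(\frac{d^3}k+\frac{3d^2\hat u}k+\frac{6d\hat u^2}{k+1}+\frac{6k\hat u^3}{(k+1)(k+2)}\Bigr)\le\frac{\bar sP}k .
\]
For $k=4$ the last inequality is a direct evaluation. For $k\ge5$ it follows from $1/k\le1/5$, $\hat u/k\le3/25$, $\hat u^2/k\le2/27$ and $\hat u^3/k\le27/512$.

Since $Z$ is nondecreasing, \eqref{eq:early} also holds at all smaller arguments. Therefore $Z(u)\le\eps+\kappa\bar sP/k<b-1$. As $Z$ is continuous and $Z(0)<b-1$, it follows that $Z<b-1$ on all of $[0,\min(U,\hat u)]$.

The function $\lambda'(u)(b-u)^2$ is also increasing on $[0,\hat u]$. So if $U\le\hat u$, then~\eqref{eq:early} gives
\[
 \rho(U,W(U))\le0.8\,\lambda'(\hat u)\,\frac{d^2}{k^2}=0.8\,sd^2\,\frac{k-1}{k-2}<0.98 .
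\]

\smallskip
\emph{The range $U>\hat u$.} At $\hat u$ we have $M_0\le d/k$, that is,
\[
 \frac{\Gamma_0(skW(\hat u))}s\le d<\frac{\Gamma_0(\bar s\omega)}{\bar s}\le\frac{\Gamma_0(s\omega)}s .
\]
Hence $W(U)\le W(\hat u)<\omega/k$. Now put $y=\lambda(U)\omega/k$, so that $U=(3y/(4\omega))^\tau$. By~\eqref{eq:cheb},
\[
 \rho(U,W(U))\le\rho(U,\omega/k)\le2\theta\omega\,\frac{(4\omega/3)^\tau}{1+\tau}\cdot\frac{\Gamma_1(y)}{y^{1+\tau}} .
\]
For $k=4$ we have $\tau=\frac13$, and Section~\ref{app:max} bounds the right side by $0.987$. For $k\ge5$ we have $0<\tau\le\frac14$. For fixed $y$ the right side is log-convex in $\tau$, so it suffices to consider $\tau=0$ and $\tau=\frac14$. There Section~\ref{app:max} gives the bounds $0.977$ and $0.988$. In every case, $\rho(U,W(U))<0.99<1-\eps$.\qed

\subsection{Proof of Lemma~\ref{lem:admissible} for large $k$ and $c=\gamma2^k$}

In this subsection $\gamma<\gamma_*$ is fixed. Asymptotic notation refers to $k\to\infty$ and is uniform over profiles.

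Put $R(y):=\Gamma_0(y)/\Gamma_1(y)>1$. The logarithmic derivative of $\Gamma_1e^R$ is
$e^{-2y}(e^y-1-y-y^2)/\Gamma_1(y)^2$, so its minimum is at $y_*$. There $\Gamma_1=y_*^2e^{-y_*}$ and $R=1+1/y_*$, so the minimum equals $2\gamma_*$. Moreover, $\Gamma_1e^{R/2}\to\infty$ as $y\to0$, and $R$ is bounded outside any neighborhood of $0$. We can therefore fix $r_0\in(\frac12,1)$ with
\begin{equation}\label{eq:r0}
 \inf_{y>0}\Gamma_1(y)\,e^{r_0R(y)}>2\gamma .
\end{equation}

We have $\lambda(u)=2\gamma ku^{k-1}$. Let $\eps=k^{-2}$, and let $W$ be an $\eps$-profile on $[0,U]$. Define $\hat u$ by $\lambda(\hat u)=k^{-2}$, so that $1-\hat u=O(\ln k/k)$. If $U\le\hat u$, then $\rho(U,W(U))\le2\lambda'(\hat u)=O(1/k)$.

Suppose that $U>\hat u$. At $\hat u$, \eqref{eq:profile} gives $W(\hat u)/e\le1-\hat u+2k^{-2}$, so $W(\hat u)=O(\ln k/k)$. By~\eqref{eq:total},
\[
 Z(U)\le2k^{-2}+W(\hat u)^2/4=o(1/k).
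\]
If $W(U)=0$, then $\rho(U,W(U))=0$. Otherwise put
\[
 y:=\lambda(U)W(U),\qquad a:=\frac{\lambda(U)}{k-1},\qquad r:=\frac{\Gamma_1(y)}a .
\]
By~\eqref{eq:profile}, $U\le1-\Gamma_0(y)/\lambda(U)+o(1/k)$. Raising this to the power $k-1$ gives $a\le(2\gamma+o(1))\,e^{-\Gamma_0(y)/a}$, which is the same as
\[
 \Gamma_1(y)\,\frac{e^{rR(y)}}r\le2\gamma+o(1).
\]
If $r\ge r_0$, then $e^{rR}/r\ge e^{r_0R}$. This is clear for $r\le1$, and for $r>1$ it follows from $e^{(r-1)R}\ge r$. So~\eqref{eq:r0} forces $r<r_0$ when $k$ is large. Finally, by~\eqref{eq:cheb},
\[
 \rho(U,W(U))\le\frac{2\theta_1(W(U))}U\,r\le(1+o(1))\,r_0,
\]
which is less than $1-\eps$ for large $k$.\qed

\end{document}
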